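\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{Finite-Length Bounds on Hypothesis Testing from a Single Use of Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Binary Hypothesis Testing (BHT), the optimal Type II error exponent remains equal to the Kullback--Leibler divergence when the Type I error is forced to vanish sub-exponentially. Espinosa, Silva and Piantanida quantified this fact with explicit finite-length upper and lower bounds. This letter gives a short, self-contained proof of their theorem. Both bounds are read from one application of Jensen's inequality, which shows that conditioning on an event of non-negligible probability barely moves the mean of the log-likelihood ratio. The rejection region gives one bound and the acceptance region gives the other. No typical set or imported lemma is needed, and the argument yields a sharper estimate that holds at every sample size.
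\end{abstract}

\begin{IEEEkeywords}
Hypothesis testing, Stein's lemma, finite-length analysis, error exponent, Jensen's inequality.
\end{IEEEkeywords}

\section{Introduction}
Binary Hypothesis Testing (BHT) asks which of two known models produced a sample. Let $P$ and $Q$ be distributions on a finite alphabet $\mathbb{X}$, with divergence $D(P\|Q)>0$. The hypotheses are
\begin{equation*}
\left\{\begin{array}{ll}
H_0: & X_1^n\sim P^n,\\
H_1: & X_1^n\sim Q^n.
\end{array}\right.
\end{equation*}
We identify a test with the set $\A\subseteq\mathbb{X}^n$ on which it accepts $H_0$. Its Type I error is $P^n(\A^c)$ and its Type II error is $Q^n(\A)$. The quantity of interest is
\begin{equation*}
\beta_n(\epsilon)\equiv\min\{Q^n(\A):\ P^n(\A^c)\le\epsilon\},
\end{equation*}
evaluated along a sequence of positive levels $\epsilon_n\to0$. Its first-order behavior is classical.

\begin{lemma}[Stein's lemma and its extension \cite{cover,nakagawa}]\label{stein}
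If $\epsilon_n$ is a constant in $(0,1)$, or tends to zero sub-exponentially, then $-\frac1n\ln\beta_n(\epsilon_n)\to D(P\|Q)$.
\end{lemma}

\subsection{Finite-Length Context and Contribution}
At a constant level, the speed of convergence is also known.

\begin{lemma}[Strassen \cite{strassen,ppv}]\label{strassen}
Let $P\ll Q$, and suppose that $\ln(P/Q)$ has variance $V>0$ under $P$. For fixed $\epsilon\in(0,1)$,
\[
-\tfrac1n\ln\beta_n(\epsilon)=D(P\|Q)+\sqrt{V/n}\;\Phi^{-1}(\epsilon)+o(1/\sqrt n),
\]
where $\Phi$ is the standard normal distribution function.
\end{lemma}

For vanishing levels, Espinosa, Silva and Piantanida \cite{esp} gave the explicit bounds restated in Theorem~\ref{main}. Their proof consists of two separate arguments, each with its own auxiliary optimization and its own call to the bounded difference inequality. The converse also imports a lemma on typical sets from \cite[Sect.~11.8]{cover}.

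Our contribution is a simpler proof. We work with conditional means of the log-likelihood ratio instead of its tail probabilities. The two halves of the theorem then become two readings of the same line, Eq.~(\ref{chain}) below. The only tools are Taylor's formula and Jensen's inequality. Lemmas~\ref{stein} and~\ref{strassen} play no part in the proof.

\subsection{Related Work}
Two standard routes lead to bounds of this kind. The first combines tail estimates with one-shot threshold bounds \cite{ppv}, \cite[Props.~2.1 and~2.2]{lungu}. Rouz\'e and Datta \cite{rouze} obtained achievability bounds from Hoeffding-type tail estimates, even for quantum states. The second route passes through R\'enyi divergences, as in Audenaert {\it et al.} \cite{amv} and Bruno {\it et al.} \cite{bruno}. Combined with Hoeffding's lemma, it can also produce the sharper estimate (\ref{alln}), so we claim no novelty for that inequality itself. Liu {\it et al.} \cite{liu} derived a converse of the same shape from reverse hypercontractivity.

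Our ingredients are known individually. Eq.~(\ref{taylor}) is Hoeffding's lemma \cite{hoeffding} with its usual proof \cite{blm}. Eq.~(\ref{shift}) is the transportation lemma \cite{bobkov,blm} in the case of a conditioned measure, and deriving concentration by conditioning is Marton's idea \cite{marton}. Tyagi and Watanabe \cite{tyagi} use conditioning to prove strong converses. The closest argument to our converse is that of Burnashev \cite{burnashev}, who applies Jensen's inequality on the acceptance region (the log-sum inequality). He bounds the resulting conditional mean without using independence, and obtains a weak converse with leading term $D(P\|Q)/(1-\epsilon)$. What we add is the observation that a single Jensen inequality with a free parameter supplies this step, the right bound on the conditional mean, and the achievability part.

\subsection{Notations and Organization}
Logarithms are natural. For $P\ll Q$, let $\mathbb{S}$ be the support of $P$, and let $\ell(x)\equiv\ln(P(x)/Q(x))$ for $x\in\mathbb{S}$. We write $D\equiv D(P\|Q)=\sum_{x\in\mathbb{S}}P(x)\ell(x)$ and
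\[
C\equiv\max_{x\in\mathbb{S}}|\ell(x)|,\qquad
\delta_n(p)\equiv C\sqrt{\frac{2\ln(1/p)}{n}}
\]
for $0<p\le1$.\footnote{$C$ equals the constant $C_X(P,Q)$ of \cite{esp} whenever the latter is finite. Restricting the maximum to $\mathbb{S}$ keeps the statement meaningful when $P(x)=0<Q(x)$ for some $x$.} Note that $C\ge D>0$ and that $\delta_n(\cdot)$ is decreasing. Section~\ref{result} states the theorem, Section~\ref{practice} evaluates the bounds, and Section~\ref{proofsec} contains the whole proof.

\section{Main Result}\label{result}
Part (b) below is Theorem~1 of \cite{esp}, with its standing assumption $\epsilon_n\to0$ written out. Part (a) is the stronger form in which the proof delivers it.

\begin{theorem}\label{main}
Suppose that $P\ll Q$.

(a) For every $n\ge1$ and every $\epsilon\in(0,1)$,
\begin{equation}\label{alln}
(1-\epsilon)\,e^{-n(D+\delta_n(1-\epsilon))}\le\beta_n(\epsilon)\le e^{-n(D-\delta_n(\epsilon))}.
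\end{equation}

(b) Let $\epsilon_n\to0$, with $1/\epsilon_n=o(e^{rn})$ for every $r>0$, and put $\delta_n\equiv\delta_n(\epsilon_n)$. For all large $n$,
\begin{align}
-\frac1n\ln\beta_n(\epsilon_n)&\ge D-\delta_n,\label{lower}\\
-\frac1n\ln\beta_n(\epsilon_n)&\le D+\frac1n\ln\frac{1}{1-\epsilon_n-\delta_n}+\delta_n.\label{upper}
\end{align}
\end{theorem}

\subsection{Interpretation and Discussion of Theorem \ref{main}}
\noindent{\bf 1:} The threshold route needs steps that our proof avoids. Its converse discards the samples whose normalized log-likelihood ratio exceeds $D+\delta_n$, and pays for them with a second tail estimate. Hoeffding's inequality then leaves the prefactor $1-2\epsilon_n$. This matches the $1-\epsilon_n-\delta_n$ in (\ref{upper}) only if $\epsilon_n\le\delta_n$, which eventually fails for $\epsilon_n=n^{-0.1}$ or $1/\ln n$. One must then choose another threshold and make a further large-$n$ comparison. The same issue arises in \cite{esp}, where a lemma valid for fixed $\delta$ and large $n$ is applied at $\delta=\delta_n$. Our proof discards nothing, so the prefactor is $1-\epsilon_n$ from the start.

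\noindent{\bf 2:} The R\'enyi route needs one testing inequality for orders below one and another for orders above one. Each is followed by an estimate of the divergence and an optimization of the order. Our proof has one inequality and one optimized parameter.

\noindent{\bf 3:} The sub-exponential hypothesis serves only to make the logarithm in (\ref{upper}) well defined. Inequality (\ref{lower}) holds whenever $\epsilon_n\in(0,1)$, and (\ref{upper}) holds whenever $\epsilon_n\le1/2$ and $\epsilon_n+\delta_n<1$.

\noindent{\bf 4:} In particular, (\ref{upper}) extends to constant levels $\epsilon\le1/2$. It cannot extend to all constant levels: by Lemma~\ref{strassen}, it would force $\sqrt V\,\Phi^{-1}(\epsilon)\le C\sqrt{2\ln(1/\epsilon)}$, which is false near $\epsilon=1$ when $V>0$. Part (a) covers every level.

\noindent{\bf 5:} The unit of information is immaterial. A change of base rescales $D$, $C$ and the logarithms of the three terms of (\ref{alln}) by a common factor, and the passage from (a) to (b) is unchanged.

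\section{Practical Implications of Theorem \ref{main}}\label{practice}
Part (a) encloses $\beta_n(\epsilon)$ in an interval computable from $D$, $C$, $n$ and $\epsilon$, with no minimum sample size to check. Its left endpoint improves on (\ref{upper}), since $\delta_n(1-\epsilon)$ is close to $C\sqrt{2\epsilon/n}$ for small $\epsilon$. For example, take $C=1$, $n=100$ and $\epsilon_n=1/n$. Then (\ref{upper}) allows the exponent to exceed $D$ by about $0.307$, whereas (\ref{alln}) allows about $0.014$.

\section{Proof of Theorem \ref{main}}\label{proofsec}
Expectations are taken under $P^n$. On $\mathbb{S}^n$, define the empirical divergence $\hat D\equiv\frac1n\sum_{i=1}^n\ell(x_i)$, so that $Q^n=e^{-n\hat D}P^n$ there.

Let $M(s)\equiv\E[e^{s\ell(X_1)}]$. At $s=0$, the function $\ln M$ has value $0$ and slope $D$. Since $\ell^2\le C^2$, we have $(\ln M)''\le M''/M\le C^2$ everywhere. By Taylor's formula,
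\begin{equation}\label{taylor}
\ln M(s)\le sD+s^2C^2/2,\qquad s\in\mathbb{R}.
\end{equation}
Let $\B$ be any event with $P^n(\B)\ge p>0$, and let $m\equiv\E[\hat D\,|\,\B]$. Jensen's inequality on $\B$, followed by independence, gives for all real $s$
\begin{equation}\label{chain}
\boxed{\;p\,e^{nsm}\le\E\big[e^{ns\hat D}\mathbf{1}_{\B}\big]\le M(s)^n.\;}
\end{equation}
At $s=(m-D)/C^2$, Eqs.~(\ref{taylor}) and (\ref{chain}) yield $p\le e^{-n(m-D)^2/(2C^2)}$, that is,
\begin{equation}\label{shift}
|m-D|\le\delta_n(p).
\end{equation}
The two bounds on the exponent come from two choices of $\B$.

\subsubsection{Lower Bound Analysis}
Accept $H_0$ on $\A\equiv\{x_1^n\in\mathbb{S}^n:\hat D\ge D-\delta_n(\epsilon)\}$. If $P^n(\A^c)>\epsilon$, then $\B=\A^c$ has $m<D-\delta_n(\epsilon)$, contradicting (\ref{shift}) with $p=\epsilon$. So the test is admissible, and
\[
\beta_n(\epsilon)\le Q^n(\A)=\E\big[e^{-n\hat D}\mathbf{1}_{\A}\big]\le e^{-n(D-\delta_n(\epsilon))}.
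\]

\subsubsection{Upper Bound Analysis}
Let $\B$ be the acceptance region of an optimal test, and let $p=1-\epsilon$. By (\ref{chain}) at $s=-1$, and then (\ref{shift}),
\begin{align*}
\beta_n(\epsilon)\ge\E\big[e^{-n\hat D}\mathbf{1}_{\B}\big]&\ge(1-\epsilon)\,e^{-nm}\\
&\ge(1-\epsilon)\,e^{-n(D+\delta_n(1-\epsilon))}.
\end{align*}
This proves (a).

Under the hypotheses of (b), $\epsilon_n\to0$ and $\delta_n\to0$. For large $n$ we therefore have $\epsilon_n\le1/2$, which gives $\delta_n(1-\epsilon_n)\le\delta_n$, and also $0<1-\epsilon_n-\delta_n\le1-\epsilon_n$. Taking logarithms in (\ref{alln}) gives (\ref{lower}) and (\ref{upper}).\hfill$\blacksquare$

\end{document}
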